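\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\renewcommand{\thelemma}{S\arabic{lemma}}
\renewcommand{\theproposition}{S\arabic{proposition}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\s}{\mathbf{s}}
\newcommand{\g}{\mathbf{g}}
\newcommand{\cZ}{\mathcal{Z}}

\title{Causal Temporal Representation Learning with Separable Domains:\\
Exact Limits on Mechanism Variability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Causal temporal representation learning seeks latent processes whose dynamics switch among $U$ unobserved domains. The CtrlNS theory of Song et al.\ treats separable domains, meaning that each transition determines its own domain. It asserts that a difference of one causal edge, together with a sparsity constraint, identifies them. We show that this assertion is false and determine how much variability is needed instead. Suppose that any two domains differ in the shape of at least $d$ mechanisms. We prove that the least number of domains with which a hard-gated model can match the data while mixing two true domains is, in the worst case, exactly $\min\{2^d,\,U+2d-2\}$. When $U$ is known, $\lfloor\log_2U\rfloor+1$ changed mechanisms therefore suffice, under unknown nonlinear mixing and with no sparsity constraint. With one fewer, a strictly sparser model can satisfy the CtrlNS hypotheses and label the domains at chance level. If soft gating is allowed, the threshold rises to $U$.
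\end{abstract}

\section{Introduction}

Changes in distribution are a principal source of identifiability in nonlinear independent component analysis. When the domain of each time step is observed, they reveal both independent sources \cite{hst} and time-delayed causal processes \cite{tdrl}. When it is hidden, most results compensate with a Markov model of the switching \cite{hh,nctrl,multilag}, or with Gaussian or exponential-family transitions \cite{omega,hulsman}.

Song et al.\ \cite{ctrlns} proposed another route. Their framework, CtrlNS, leaves the switching arbitrary and assumes that two consecutive observations determine the domain. They ask how different the domains must then be, and answer that one edge is enough if the fitted transitions are as sparse as the true ones. They also report that a bare difference between transition functions is not enough, and leave open the case of domains whose graphs agree at all orders of differentiation. For general mixtures of $U$ product distributions, even in known coordinates, uniqueness in the worst case requires differences in $2U-1$ coordinates \cite{tahmasebi,lp}. (Appendix~\ref{ap:related} discusses further work.) Between $1$ and $2U-1$ lies the question of this paper:
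\begin{center}
\emph{How many mechanisms must change before separable domains become identifiable?}
\end{center}

The answer is logarithmic in $U$. Given the past, each separable domain occupies a box in the latent space. A fitted box that overlaps two true boxes must cut both of them in every coordinate where their mechanisms have different shapes. A parity argument of Alon, Bohman, Holzman and Kleitman \cite{abhk} shows that exponentially many such boxes are needed to fill a true box. We extend that argument to obtain an exact count.

This work makes three contributions. (1) We find the exact number of fitted domains at which true domains can be mixed, for hard gating and for soft gating. This gives an identifiability theorem that uses no sparsity, permits identical graphs, and tolerates an overestimate of $U$. (2) We construct a counterexample to Theorems 1 and 2 and Corollary 1 of \cite{ctrlns}. It lies one mechanism below our threshold, so their hypotheses do not lower the threshold at all. (3) We show that the order $\log U$ persists when every change of mechanism is counted, provided that supports are intervals and the fit is as variable as the truth.

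\section{Problem Formulation}

\subsection{Generative Model}

Let $\cZ\subseteq\mathbb{R}^n$ be a product of open intervals, let $\g:\cZ\to\mathcal X$ be a smooth diffeomorphism, and write $[n]=\{1,\dots,n\}$. As in \cite{ctrlns},
\[
\x_t=\g(\z_t),\qquad z_{t,j}=m_j(u_t,\z_{t-1},\epsilon_{t,j}),\qquad u_t\in[U].
\]
The noises are mutually independent, identically distributed over time, and independent of $(u_t,\z_{t-1})$. The \emph{mechanism} $f_{u,j}(\cdot\mid\s)$ is the density of $z_{t,j}$ given $u_t=u$ and $\z_{t-1}=\s$. Put $f_u(\z\mid\s)=\prod_j f_{u,j}(z_j\mid\s)$.

We pool transitions by drawing $t$ uniformly from $\{2,\dots,T\}$. With $w_u(\s)=\Pr(u_t=u\mid\z_{t-1}=\s)$, the transition density is $\sum_u w_u(\s)f_u(\z\mid\s)$. The domain process need not be Markov or stationary.

\begin{definition}[Regular and Separable Models]
A model is \emph{regular} if $\z_{t-1}$ has an almost everywhere positive density on $\cZ$, each $w_u$ is continuous and positive, and each $f_{u,j}$ is positive and smooth on an open set of pairs $(\s,z_j)$ and zero elsewhere. It is \emph{separable} if $u_t$ is almost surely a function of $(\x_{t-1},\x_t)$.
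\end{definition}

A regular model is separable exactly when the open sets $O_u=\{(\s,\z):f_u(\z\mid\s)>0\}$ are pairwise disjoint.

\subsection{Identifiability of Domain Variables}

\begin{definition}[Fits and Mixing]
A \emph{fit} is a regular model on the same space $\mathcal X$, with $V$ domains, that gives $\x_1,\dots,\x_T$ the true distribution. Hats denote its ingredients. It is \emph{hard-gated} if it is separable. It \emph{mixes domains} if, in observation coordinates, some $\hat O_v$ intersects two of the sets $O_u$.
\end{definition}

CtrlNS is hard-gated, since it computes $\hat u_t$ as a function of $(\x_{t-1},\x_t)$. A hard-gated fit that does not mix satisfies $u_t=\rho(\hat u_t)$ almost surely for a fixed surjection $\rho:[V]\to[U]$. If $V\le U$, then $\rho$ is a bijection and the domains are identified up to label swapping. Throughout, the hidden domains are averaged out of the observed distribution. This is also how they are treated in the proof and the non-identifiability example in Appendix S1 of \cite{ctrlns}.

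We recall the other hypotheses of \cite{ctrlns}. Let $\mathcal M_u^k$ be the set of pairs $(i,j)$ with $\partial^k m_j/\partial s_i^k\not\equiv0$ in domain $u$. Thus $\mathcal M^1_u$ is the causal graph, and $\mathbb E|\mathcal M^k_{u_t}|$ is the \emph{complexity of order $k$}. Transitions are \emph{weakly diverse lossy} if two conditions hold. First, each edge $(i,j)$ has an open set $S_{ij}$ of values of $s_i$ on which $\partial m_j/\partial s_i=0$. Second, the intersection of these sets over the children of $i$ is nonempty and strictly smaller than each of them.

Theorem 1 of \cite{ctrlns} concerns separable, weakly diverse lossy models with distinct graphs. It claims that every hard-gated fit with $U$ domains and no greater first-order complexity recovers the domains. Their Corollary 1 uses orders $1,\dots,K$. Their Theorem 2 adds a sufficient variability condition and also claims recovery of the latent variables.

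\section{Identifiability Theory}

We measure variability by the transition laws themselves.

\begin{definition}[Shape Distance]
Two densities on $\mathbb R$ have \emph{different shapes} if they are not proportional, almost everywhere, on the set where both are positive. In particular, that set must have positive measure. A model has \emph{shape distance at least $d$} if, for almost every $\s$ and all $u\ne u'$, the mechanisms $f_{u,j}(\cdot\mid\s)$ and $f_{u',j}(\cdot\mid\s)$ have different shapes for at least $d$ indices $j$.
\end{definition}

The indices may depend on $\s$, $u$ and $u'$, and the differences may be arbitrarily small.

\subsection{The Threshold for Hard Gating}

\begin{theorem}[Exact Cost of Mixing Domains]\label{thm:hard}
Let $U\ge2$ and $d\ge1$. Consider a regular model with $U$ domains and the following properties.
\begin{enumerate}[label=\roman*.,ref=\roman*]
\item\label{as:sep} \underline{(Separability)} The model is separable.
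\item\label{as:var} \underline{(Local Variability)} For almost every $\z\in\cZ$ there are a domain $u$ and a nonempty open set $W\subseteq\cZ$ with $W\times\{\z\}\subseteq O_u$ such that the $2n+1$ functions of $\s$
\[
1,\qquad \partial_{z_j}\log f_{u,j}(z_j\mid\s),\qquad \partial^2_{z_j}\log f_{u,j}(z_j\mid\s)\qquad(j\in[n])
\]
are linearly independent on every nonempty open subset of $W$.
\item\label{as:shape} \underline{(Shape Variability)} The shape distance is at least $d$.
\end{enumerate}
Then every hard-gated fit recovers $\z_t$ up to a permutation and component-wise invertible maps. If it mixes domains, then
\begin{equation}\label{eq:main}
V\ \ge\ \min\{2^d,\ U+2d-2\}.
\end{equation}
For every $U$ and $d$, some such model has a hard-gated fit that mixes domains and attains equality.
\end{theorem}

\textbf{Proof sketch}\ \ Where a true and a fitted domain overlap, two product densities agree. The differentiation argument of \cite{tdrl} then identifies the latent coordinates, before any domain is known. Now fix the past, and suppose that $m$ fitted boxes each overlap several true boxes. A parity argument shows that a true box touched by one of them must contain at least $d-\log_2m$ other fitted boxes. Adding up gives \eqref{eq:main}. Appendices~\ref{ap:hard} and~\ref{ap:examples} give the full proof.

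\begin{corollary}[Identifiability of Domain Variables]\label{cor:id}
Assume \ref{as:sep}--\ref{as:shape} with $d\ge\lfloor\log_2U\rfloor+1$. Every hard-gated fit with at most $U$ domains has exactly $U$ and recovers them up to label swapping.
\end{corollary}

Indeed, $2^d>U$ and $d\ge2$, so the right side of \eqref{eq:main} exceeds $U$. The corollary also identifies $U$, as the least number of domains in a hard-gated fit. If $2^d\ge U+2d-2$, one may overestimate $U$ by as much as $2d-3$ and still obtain a refinement of the true domains.

\subsection{Sparsity Does Not Lower the Threshold}

\begin{theorem}[Failure of Sparse Identification]\label{thm:counter}
Let $U\ge2$ and $e\ge1$ be integers, let $\delta>0$, and put $d=\lfloor\log_2U\rfloor$. There are a regular model satisfying \ref{as:sep}--\ref{as:shape} and a hard-gated fit, each with $U$ domains and with $\hat\g=\g$, such that:
\begin{enumerate}[label=(\alph*)]
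\item in both models, the domain sequence is i.i.d.\ and independent of the noise, the transitions are weakly diverse lossy, and any two graphs differ in at least $e$ edges;
\item the fit has strictly smaller complexity of every order;
\item $\Pr\bigl(u_t=\rho(\hat u_t)\bigr)\le 1/U+\delta$ for every map $\rho$.
\end{enumerate}
\end{theorem}

This contradicts Theorem 1 of \cite{ctrlns}, and their Corollary 1 for every $K$. It also contradicts the domain part of their Theorem 2. The function vectors in that theorem's variability condition contain, as subvectors, the $\s$-gradients of the nonconstant functions in Assumption~\ref{as:var}. They are therefore linearly independent, whatever values one gives to entries that involve the logarithm of a vanishing density.

\textbf{Proof sketch}\ \ The true domain selects the interval in which the first coordinate falls. It also slightly biases the choice between two intervals in each of $d$ further coordinates. The fit takes these $d$ choices as its domain. We arrange that most edges into these coordinates act in only one of the two intervals, so the fit saves edges. See Appendix~\ref{ap:examples}.

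The example locates the gap in Lemma S1 of \cite{ctrlns}. That lemma infers that a fitted domain which overlaps several true domains inherits all their edges. But it covers only part of each, and an edge can be inactive on that part.

\subsection{The Threshold for Soft Gating}

The logarithmic threshold depends on imposing separability on the fit as well as on the truth.

\begin{theorem}[Soft Gating]\label{thm:soft}
Consider a regular model satisfying \ref{as:sep} and \ref{as:shape}, and a fit, not necessarily separable, that has the true latent coordinates up to a permutation and component-wise invertible maps. If the fit mixes domains, then $V\ge d+1$. For every $U\ge2$ and $d\ge1$, equality is attained with a true model that also satisfies \ref{as:var}.
\end{theorem}

Appendix~\ref{ap:soft} contains the proof, and Table~\ref{tab} compares the three settings.

\begin{table}[h]
\centering
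\caption{Worst-case thresholds. The first two rows take the latent coordinates as known.}\label{tab}
\begin{tabular}{lcc}
\toprule
Separability required of & Least $V$ that can mix & Least $d$ that identifies when $V=U$\\
\midrule
neither model \cite{tahmasebi,lp} & -- & $2U-1$\\
the truth (Theorem~\ref{thm:soft}) & $d+1$ & $U$\\
both models (Theorems~\ref{thm:hard}, \ref{thm:counter}) & $\min\{2^d,U+2d-2\}$ & $\lfloor\log_2U\rfloor+1$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Remark on Changes of Support}

Shape distance ignores some changes, such as a shift of uniform noise. Define the \emph{law distance} in the same way, but counting every index $j$ at which the two mechanisms are different distributions.

\begin{theorem}[Arbitrary Changes of Mechanism]\label{thm:law}
Consider a regular model satisfying \ref{as:sep} and \ref{as:var}, and a hard-gated fit. Suppose that each has at most $U$ domains and law distance at least $d$, and that the positivity set of every mechanism is an interval up to a null set. If $2^d\ge2dU^3$, their domains agree up to label swapping. For every $U\ge2$, this conclusion can fail when $d=\lfloor\log_2U\rfloor+1$.
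\end{theorem}

The threshold in this class thus lies between $\log_2U$ and $(3+o(1))\log_2U$. The proof, in Appendix~\ref{ap:law}, sweeps the boxes from a random corner.

\medskip
\textbf{Discussion on Assumptions}\ \ Separability is taken from \cite{ctrlns}. Positivity of the weights says that every domain can follow every state. Local variability is a single-domain, local form of the condition of \cite{tdrl}, and serves only to identify the coordinates. It involves one open set of pasts for each $\z$, so lossy transitions are allowed. Shape variability places no condition on the graphs. For example, two Gaussian mechanisms have different shapes whenever their means or variances differ. Corollary~\ref{cor:id} therefore applies to domains whose graphs agree at all orders, the case left open in \cite{ctrlns}.

\section{Conclusion}

Differences between causal graphs and a sparsity constraint do not identify separable domains. Changes in the shape of $\lfloor\log_2U\rfloor+1$ mechanisms do, and no smaller number does in general. This is exponentially fewer than general mixtures require, and the saving is lost under soft gating. Among the design choices of CtrlNS, it is the hard gate that supports this guarantee.

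\newpage
\appendix
\renewcommand{\thesection}{S\arabic{section}}
\noindent{\Large\bf Supplement}

\section{Identifiability Theory}

Most of the work takes place at one fixed past. A \emph{box} is a product $A=\prod_jA_j$ of measurable sets of positive measure. Inclusions and partitions are understood up to null sets, and two boxes \emph{meet} if their intersection has positive measure. We study identities
\begin{equation}\label{eq:static}
\sum_{A}w_Af_A=\sum_{B}\hat w_B\hat f_B
\end{equation}
with $U$ true terms, $V$ fitted terms and positive weights. Here $f_A=\prod_jf_{A,j}$ is a product density that is positive exactly on the box $A$, and likewise for $\hat f_B$. The true boxes are disjoint. A fitted box \emph{straddles} if it meets at least two true boxes. Otherwise it lies inside one true box, and we call it \emph{pure}.

Suppose that the fitted boxes are also disjoint and that $A$ meets $B$. Then $w_Af_A=\hat w_B\hat f_B>0$ on $A\cap B$. Integrating out all coordinates but one shows that
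\begin{equation}\label{eq:prop}
f_{A,j}\text{ and }\hat f_{B,j}\text{ are proportional on }A_j\cap B_j\text{ for every }j.
\end{equation}

\subsection{Proof of Identifiability and of the Bound in Theorem~\ref{thm:hard}}\label{ap:hard}

We first identify the coordinates, then reduce to a fixed past, and finally count boxes.

\subsubsection{Reduction to a fixed past}

\begin{lemma}[Latent Coordinates]\label{lem:latent}
Under Assumptions \ref{as:sep} and \ref{as:var}, for every hard-gated fit, $h=\hat\g^{-1}\circ\g$ is a permutation composed with component-wise diffeomorphisms.
\end{lemma}

\begin{proof}
Equality of the observed distributions gives, for almost every $(\s,\z)$,
\begin{equation}\label{eq:cov}
\sum_uw_u(\s)f_u(\z\mid\s)=\sum_v\hat w_v(h(\s))\,\hat f_v(h(\z)\mid h(\s))\,|\det Dh(\z)|.
\end{equation}
Let $O'_v$ be the open set on which the $v$th term on the right is positive. On $O_u\cap O'_v$, each side has a single nonzero term, and the two terms agree everywhere by continuity.

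The set $\bigcup_uO_u\setminus\bigcup_vO'_v$ is null. By Fubini's theorem, for almost every $\z$, with $u$ and $W$ as in Assumption~\ref{as:var}, there are $v$ and a nonempty open $W'\subseteq W$ such that $W'\times\{\z\}\subseteq O_u\cap O'_v$.

Put $q=h^{-1}$ and $\eta_j=\log f_{u,j}$. Take logarithms in \eqref{eq:cov} and differentiate in two distinct fitted coordinates $\hat z_a,\hat z_b$ at $\hat\z=h(\z)$. The term $\log\hat f_v$ is a sum of functions of single fitted coordinates, so it disappears. For all $\s\in W'$ we obtain
\[
\sum_j\eta_j''(z_j\mid\s)\,\partial_aq_j\,\partial_bq_j+\sum_j\eta'_j(z_j\mid\s)\,\partial_a\partial_bq_j+\partial_a\partial_b\log|\det Dq|=0 .
\]
Linear independence gives $\partial_aq_j\,\partial_bq_j=0$. This holds on a dense set, hence everywhere. The invertible matrix $Dq$ therefore has exactly one nonzero entry in each row and column. The pattern of these entries is locally constant, hence constant. Since the domain of $q$ is a product of intervals, each $q_j$ is a function of one coordinate with nonzero derivative.
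\end{proof}

Such a change of coordinates preserves regularity and product form. We may therefore take $h$ to be the identity.

\begin{lemma}[Consistency across Pasts]\label{lem:global}
Suppose that the true model is regular and separable and that $h$ is the identity. Then \eqref{eq:static} holds at every past. If, at almost every past, no fitted box straddles, then the fit does not mix domains.
\end{lemma}

\begin{proof}
Each $f_u$ is lower semicontinuous. As $\s\to\s_0$, the positive part of $f_u(\cdot\mid\s_0)-f_u(\cdot\mid\s)$ therefore tends to zero pointwise. Its integral, which is half the $L^1$ distance, tends to zero by dominated convergence. The same holds for $\hat f_v$. Both sides of \eqref{eq:cov} are thus continuous maps from $\s$ to $L^1$, and they agree at every $\s$.

Fix $v$, and let $T_u$ be the projection of $O_u\cap\hat O_v$ onto the past. These sets are open, and they cover $\cZ$ by \eqref{eq:static}. Their pairwise intersections are open and null, hence empty. Since $\cZ$ is connected, only one $T_u$ is nonempty.
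\end{proof}

\subsubsection{Counting boxes}

A sub-box $C\subseteq A$ is \emph{proper in coordinate $j$} if $A_j\setminus C_j$ has positive measure. For $r=0$, the next proof is the argument of \cite{abhk}.

\begin{lemma}[Partitions with Exceptions]\label{lem:parity}
Let a box $A$ be partitioned into $m\ge1$ boxes that are each proper in at least $d$ coordinates, together with $r$ arbitrary boxes. Then $m\ge2^{d-r}$.
\end{lemma}

\begin{proof}
Call the $m$ boxes \emph{small} and the others \emph{exceptional}. Replace $A_j$ by the atoms of positive measure in the algebra generated by the $j$th sides of all the parts. This gives an exact partition of a finite box.

Independently for each $j$, choose a uniformly random subset $R_j\subseteq A_j$ of odd size, and put $R=\prod_jR_j$. Call a part $C$ \emph{odd} if $|R\cap C|=\prod_j|R_j\cap C_j|$ is odd. Since $|R|$ is odd, some part is odd.

If $\emptyset\ne C_j\subsetneq A_j$, then $|R_j\cap C_j|$ is odd with probability $1/2$. To see this, toggle one fixed element inside $C_j$ and one outside. Hence the probability that some small part is odd is at most $m2^{-d}$.

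Now fix a point $x$ in a small part. For each exceptional part $C$, choose a coordinate $j$ with $x_j\notin C_j$, and require $|R_j\cap C_j|$ to be even. These are $r$ linear equations on the affine space over $\mathbb F_2$ of all choices $(R_j)_j$. They have the solution $R_j=\{x_j\}$, so they hold with probability at least $2^{-r}$. When they hold, no exceptional part is odd, so a small part is. Thus $2^{-r}\le m2^{-d}$.
\end{proof}

\begin{proposition}\label{prop:hard}
In \eqref{eq:static}, let the fitted boxes be disjoint, and let any two true terms have different shapes in at least $d$ coordinates. If some fitted box straddles, then $V\ge\min\{2^d,U+2d-2\}$.
\end{proposition}

\begin{proof}
Suppose that $B$ meets both $A$ and $A'$. If $A_j\subseteq B_j$, two applications of \eqref{eq:prop} show that $f_{A,j}$ and $f_{A',j}$ are proportional on $A_j\cap A'_j$. Hence $A\cap B$ is a sub-box of $A$ that is proper in at least $d$ coordinates.

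Let $m\ge1$ be the number of straddling boxes. If $m\ge2^d$, we are done. Otherwise $l=\lfloor\log_2m\rfloor\le d-1$. Each true box is partitioned by the fitted boxes that meet it. If one of these straddles, Lemma~\ref{lem:parity} shows that the true box contains at least $\lceil d-\log_2m\rceil=d-l\ge1$ pure boxes. This applies to at least two true boxes. A true box that meets no straddling box also contains a pure box. Since $m\ge2^l\ge2l$,
\[
V\ \ge\ m+2(d-l)+(U-2)\ \ge\ U+2d-2.\qedhere
\]
\end{proof}

Lemmas \ref{lem:latent} and \ref{lem:global} and Proposition~\ref{prop:hard} prove Theorem~\ref{thm:hard} apart from its last sentence.

\subsection{Sharpness of Theorem~\ref{thm:hard} and Proof of Theorem~\ref{thm:counter}}\label{ap:examples}

\subsubsection{From finite tables to time series}

\begin{lemma}[Lifting]\label{lem:lift}
Let $n\ge2$, and let $\pi$ be a strictly positive distribution on $\prod_{j=1}^n\{0,\dots,k_j-1\}$. For each $j$ and each $c\in\{0,\dots,k_j-1\}$, choose a set $P_{j,c}$ with $\{j,j+1\}\subseteq P_{j,c}\subseteq[n]$, where $n+1$ means $1$. To every decomposition $\pi=\sum_u\omega_u\bigotimes_j\pi_{u,j}$ into product distributions with positive weights, one can associate a regular model such that:
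\begin{enumerate}
\item The domains are i.i.d.\ with law $\omega$ and independent of the noise. The function $\g$ and the law of the observations do not depend on the decomposition.
\item The model is separable if the components have disjoint supports. At every past, $f_{u,j}$ and $f_{u',j}$ differ in shape, or in law, exactly when $\pi_{u,j}$ and $\pi_{u',j}$ do.
\item In domain $u$, the parents of $j$ are $\bigcup\{P_{j,c}:\pi_{u,j}(c)>0\}$, and $\mathcal M^k_u=\mathcal M^1_u$ for all $k$.
\item The transitions are weakly diverse lossy, and Assumption~\ref{as:var} holds.
\end{enumerate}
\end{lemma}

\begin{proof}
Take $\cZ=\prod_j(0,k_j)$, let $\g$ be the identity, and let $\z_1$ be uniform. Choose open intervals $K_1,\dots,K_n$ with disjoint closures in $(0,1)$. Let $\beta_j\ge0$ be smooth, positive exactly on $K_j$, and with only one critical point there. Define
\[
\theta_{j,c}(\s)=\sum_{i\in P_{j,c}}\beta_j(s_i),\qquad
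\varphi_\theta(y)\propto\exp\Bigl(\theta y+\theta^2y^2-\frac1{y(1-y)}\Bigr)\quad(0<y<1),
\]
where $\varphi_\theta$ is a probability density that vanishes outside $(0,1)$. Put
\[
f_{u,j}(y\mid\s)=\sum_c\pi_{u,j}(c)\,\varphi_{\theta_{j,c}(\s)}(y-c).
\]
Let the noises be uniform on $(0,1)$, and let $m_j(u,\s,\cdot)$ be the quantile function of this density. Draw the domains i.i.d.\ from $\omega$, independently of $\z_1$ and the noises.

(1) The process $\z_t$ is Markov with transition density
\[
\sum_{c_1,\dots,c_n}\pi(c_1,\dots,c_n)\prod_j\varphi_{\theta_{j,c_j}(\s)}(z_j-c_j).
\]
This density does not depend on the decomposition, and it is positive almost everywhere. Since $w_u=\omega_u$, the model is regular.

(2) On the cell $(c,c+1)$, the mechanism $f_{u,j}$ equals $\pi_{u,j}(c)$ times a positive function that does not depend on $u$.

(3) The mass of each cell does not depend on $\s$. For fixed noise, $m_j$ is therefore either a constant integer or a fixed interior quantile of one translated density $\varphi_{\theta_{j,c}(\s)}$. By the implicit function theorem it is smooth in $\s$. It does not depend on any $s_i$ outside the stated union.

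For $i$ in that union, the law of $z_{t,j}$ changes with $s_i$, because $\theta\mapsto\varphi_\theta$ is injective. Hence, for some noise value, $m_j$ is nonconstant along a line in direction $i$. It is constant on an interval of that line outside $K_j$. It is therefore not a polynomial on the line, and none of its derivatives in $s_i$ vanishes identically.

(4) Take $S_{ij}=(0,k_i)\setminus\overline{K_j}$. These sets have a common point. Every $i$ has at least two children, namely $i$ and $i-1$ modulo $n$. If $j\ne j'$ are children of $i$, then $K_{j'}\subseteq S_{ij}\setminus S_{ij'}$. Thus the transitions are weakly diverse lossy.

Finally, let $\z$ have no integer coordinate, and choose a component $u$ that gives its cell positive mass. On $W=\prod_jK_j$ we have $\theta_{j,c}(\s)=\beta_j(s_j)=:\theta_j$. Write $y_j$ for the fractional part of $z_j$. Up to terms constant in $\s$, the first two derivatives of $\log f_{u,j}$ are $\theta_j+2\theta_j^2y_j$ and $2\theta_j^2$. The functions in Assumption~\ref{as:var} therefore have the same span as $1,\theta_1,\theta_1^2,\dots,\theta_n,\theta_n^2$. These are independent on every open subset of $W$, since $\theta_j$ depends only on $s_j$ and takes infinitely many values on each subinterval of $K_j$.
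\end{proof}

Unless stated otherwise, we take $P_{j,c}=\{j,j+1\}$.

\subsubsection{Equality in \eqref{eq:main}}

Let $a$ be uniform on $\{0,\dots,U-1\}$. Given $a$, let $b_1,\dots,b_d$ be independent Bernoulli$(p_a)$ variables, where the $p_a\in(0,1)$ are distinct. Decompose the law of $(a,b)$ according to $a$. This is the true model. It is separable and has shape distance $d$.

Decomposing according to $b$ gives $2^d$ disjoint components. Each is a product, because only the coordinate $a$ varies in it, and each meets every true domain.

For $d\ge2$, a second decomposition uses the following classes:
\begin{itemize}
\item one class for each $a\ge2$;
\item for each $a\in\{0,1\}$ and $j\in[d-1]$, the class with that value of $a$, with $b_1=\dots=b_{j-1}=0$, and with $b_j=1$;
\item for each value of $b_d$, the class with that value, with $a\in\{0,1\}$, and with $b_1=\dots=b_{d-1}=0$.
\end{itemize}
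The conditional law on each class is a product. There are $(U-2)+2(d-1)+2=U+2d-2$ classes, and the last two straddle.

For $d=1$, the minimum in \eqref{eq:main} is $2^d$. So in every case Lemma~\ref{lem:lift} turns one of these decompositions into a fit that attains equality. This completes the proof of Theorem~\ref{thm:hard}. \qed

\subsubsection{Proof of Theorem~\ref{thm:counter}}

Use $(a,b)$ as above, with $d=\lfloor\log_2U\rfloor$ and distinct $p_a\in(\frac12-\gamma,\frac12]$ for a small $\gamma>0$. Add an independent variable $c$ that is uniform on $\{0,\dots,U-2^d\}$. Place $a,b,c$ in coordinates $1,\dots,d+2$, and add constant coordinates up to $n=Ue+d+3$.

The true domain is $a$. The fitted domain is $b$ when $b\ne0$, and $(b,c)$ when $b=0$. Both decompositions consist of $U$ products with disjoint supports.

Split $\{d+4,\dots,n\}$ into sets $E_0,\dots,E_{U-1}$ of size $e$. Apply Lemma~\ref{lem:lift} with
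\[
P_{1,a}=[n]\setminus E_a,\qquad P_{d+2,c}=[n]\setminus E_c,\qquad
P_{j,0}=\{j,j+1\},\quad P_{j,1}=[n]\quad(2\le j\le d+1).
\]

(a) Two true graphs differ in $2e$ edges into node $1$. Two fitted graphs with different $b$ differ in at least $n-2>2e$ edges. Two with $b=0$ and different $c$ differ in $2e$ edges. The lemma supplies the rest of (a) and Assumptions \ref{as:sep}--\ref{as:shape}.

(b) Node $1$ has $n-e$ parents in the truth and $n$ in the fit. Each of the nodes $2,\dots,d+1$ has $n$ parents in the truth. In the fit it has only two when its bit is zero, which happens with probability at least $1/2$. No other node has more parents in the fit than in the truth. Hence, for every $k$,
\[
\mathbb E|\widehat{\mathcal M}^k_{\hat u_t}|-\mathbb E|\mathcal M^k_{u_t}|\ \le\ e-\tfrac12d(n-2)\ <\ 0 .
\]

(c) As $\gamma\to0$, the law of $(a,b,c)$ tends to the uniform law. Under that law, every function of $(b,c)$ equals $a$ with probability at most $1/U$. There are finitely many maps $\rho$, so (c) holds for small $\gamma$. \qed

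\subsection{Proof of Theorem~\ref{thm:soft}}\label{ap:soft}

\paragraph{The bound.}
By Lemma~\ref{lem:global}, it suffices to consider \eqref{eq:static} with possibly overlapping fitted boxes. Suppose that one of them meets both $A$ and $A'$. Let $J$ be the set of coordinates in which $f_A$ and $f_{A'}$ have different shapes. We show that $|J|\le V-1$.

Let $N$ and $N'$ index the fitted terms that meet $A$ and $A'$ respectively, so $N\cap N'\ne\emptyset$. Restricting \eqref{eq:static} to these two boxes and normalizing gives
\[
f_A=\sum_{v\in N}\lambda_v\prod_jg_{v,j},\qquad f_{A'}=\sum_{v\in N'}\lambda'_v\prod_jg'_{v,j},
\]
where the weights are positive, and $g_{v,j}$ and $g'_{v,j}$ are the normalized restrictions of $\hat f_{v,j}$ to $A_j$ and $A'_j$.

Let $D$ be the set of $j$ such that $g_{v,j}\ne f_{A,j}$ for some $v\in N$. For $j\in D$, choose a bounded function $\psi_j$ with $\int\psi_jf_{A,j}=0$ such that the vector $\xi_j=(\int\psi_jg_{v,j})_{v\in N}$ is nonzero. Integrate $\psi_j(z_j)$ and $\psi_j(z_j)\psi_k(z_k)$, for $j\ne k$, against $f_A$. This shows that the all-ones vector and the $\xi_j$ are pairwise orthogonal for the inner product weighted by $\lambda$. Hence $|D|\le|N|-1$.

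For $j\in J\setminus D$, the functions $f_{A,j}$ and $f_{A',j}$ are linearly independent on $A_j\cap A_j'$. Choose a bounded $\psi_j$ supported there with $\int\psi_jf_{A',j}=0$ and $\int\psi_jf_{A,j}>0$. As before, the all-ones vector and the vectors $\xi'_j=(\int\psi_jg'_{v,j})_{v\in N'}$ are pairwise orthogonal for the weights $\lambda'$.

For $v\in N\cap N'$ and $j\notin D$, the function $\hat f_{v,j}$ is a positive multiple of $f_{A,j}$ on $A_j$. All these vectors are therefore strictly positive on $N\cap N'$. Their restrictions to $N'\setminus N$ must then have pairwise negative inner products. A Euclidean space of dimension $r$ contains at most $r+1$ such vectors, so $|J\setminus D|\le|N'\setminus N|$. Adding the two bounds gives $|J|\le|N\cup N'|-1\le V-1$.

\paragraph{Sharpness.}
For an integer $\tau$, let $\pi_\tau$ be the product distribution on $\{0,1\}^d$ with
\[
\Pr(b_j=1)=\frac12+\frac1{8(\tau-j-\frac12)}\in\Bigl[\frac14,\frac34\Bigr].
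\]
Put $Q(\tau)=\prod_{j=1}^d(\tau-j-\frac12)$. For each $b$, the function $Q(\tau)\pi_\tau(b)$ is a polynomial in $\tau$ of degree at most $d$. Lagrange interpolation at $1,\dots,d+1$ gives
\[
\pi_\tau=\sum_{v=1}^{d+1}\lambda_v(\tau)\pi_v,\qquad
\lambda_v(\tau)=\frac{Q(v)}{Q(\tau)}\prod_{v'\ne v}\frac{\tau-v'}{v-v'} .
\]
For $\tau>d+1$, both $Q(v)$ and the last product have sign $(-1)^{d+1-v}$, while $Q(\tau)>0$. Thus $\lambda_v(\tau)>0$. Writing $\delta_a$ for the point mass at $a$, we obtain
\[
\frac1U\sum_{a=0}^{U-1}\delta_a\otimes\pi_{d+2+a}
=\sum_{v=1}^{d+1}\Bigl(\frac1U\sum_{a=0}^{U-1}\lambda_v(d+2+a)\,\delta_a\Bigr)\otimes\pi_v .
\]
The left side is separable with shape distance $d$. The right side has $d+1$ product components, each of which meets every true domain. Now apply Lemma~\ref{lem:lift}. \qed

\subsection{Proof of Theorem~\ref{thm:law}}\label{ap:law}

\paragraph{The bound.}
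By Lemmas \ref{lem:latent} and \ref{lem:global}, it suffices to show that the two sides of \eqref{eq:static} have the same terms whenever both have law distance at least $d$. The boxes are now products of open intervals. After a component-wise change of variables they are bounded.

Cancel the common terms, and suppose that some terms remain. A true and a fitted term with the same box are equal, so no box now occurs on both sides. Call each nonempty intersection $A\cap B$ a \emph{piece} of $A$ and of $B$. Some box has at least two pieces, since otherwise $A=A\cap B=B$ for any piece.

Choose $\sigma\in\{\pm1\}^n$ uniformly, and reflect each coordinate $j$ with $\sigma_j=-1$. After reflecting, write all sides as intervals $(\alpha,\beta]$. Each box is then exactly the disjoint union of its pieces. The \emph{top} of a box is its vector of upper endpoints, and it belongs to the box. List the pieces in nonincreasing order of the sum of the coordinates of their tops. The first piece of any box has the same top as that box.

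Let $p$ be the first piece that shares a box with an earlier piece. Exchanging the two sides if necessary, write $p=A'\cap B$, with earlier piece $A\cap B$. No box has two pieces before $p$. In particular, $A\cap B$ is the first piece of both $A$ and $B$, so these two boxes have a common top $x$. Let $y$ be the top of $p$.

\emph{Claim: if $X$ is $A'$ or $B$, then $y$ differs from the top of $X$ in at most one coordinate.} Suppose that it differs in two coordinates $i$ and $j$. For small $\varepsilon>0$, the points $y+\varepsilon\mathbf e_i$ and $y+\varepsilon\mathbf e_j$ lie in $X$ and have a larger coordinate sum than $y$. They therefore lie in earlier pieces of $X$, and there is at most one such piece. Being a box, that piece also contains $y$. This is impossible, since $y\in p$.

As $x\ne y$, these points differ in exactly one coordinate $i$, and $y_i<x_i$. For $j\ne i$, we have $x_j=y_j\in A_j\cap A'_j$. Since $A$ and $A'$ are disjoint, $i$ is the unique coordinate in which their sides are disjoint, and $A_i$ lies above $A'_i$. Thus the ordered triple $(A,B,A')$ determines $i$ and $\sigma_i$. By the claim, $A_j$, $B_j$ and $A'_j$ have the same upper endpoint for all $j\ne i$, with at most one exception.

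Fix a triple that arises for some $\sigma$. If $A_j=B_j=A'_j$, then \eqref{eq:prop} gives $f_{A,j}=f_{A',j}$. We can therefore fix $d-1$ coordinates $j\ne i$ in which the three intervals are not all equal. In each of them, at most one value of $\sigma_j$ makes the three upper endpoints agree. Allowing for one exception, the triple arises with probability at most
\[
\tfrac12\cdot\bigl(1+(d-1)\bigr)\,2^{-(d-1)}=d\,2^{-d}.
\]
There are fewer than $2U^3$ triples, counting both choices of side, and every $\sigma$ produces one. Hence $2^d<2dU^3$, contrary to the hypothesis.

\paragraph{The example.}
Let $k=\lfloor\log_2U\rfloor$. On $\{0,1\}^k\times\{0,1\}^k$, consider the restricted Boltzmann machine \cite{smol}
\[
\pi(a,b)\propto\exp\Bigl(\sum_{i,j=1}^k2^{i+j}a_ib_j\Bigr).
\]
Given $a$, the bits $b_j$ are independent with log-odds $2^j\sum_i2^ia_i$. Two different values of $a$ thus give different laws for all $k$ bits of $b$, and for at least one bit of $a$. The decomposition according to $a$ has $2^k\le U$ components and law distance $k+1$. By symmetry, so does the decomposition according to $b$, and every component of one meets every component of the other. Apply Lemma~\ref{lem:lift}. Each mechanism is positive on one cell or on two adjacent cells, as required. \qed

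\medskip
Both models in this example have shape distance $k$. So when $U$ is a power of two, Corollary~\ref{cor:id} remains sharp even if Assumption~\ref{as:shape} is also imposed on the fit.

\section{Extended Related Work}\label{ap:related}

\subsection{Hidden Domains in Time Series}
The closest work is \cite{ctrlns}, from which we take the model, separability and the question of variability. The differentiation in Lemma~\ref{lem:latent} is that of \cite{tdrl}, applied on the overlap of two domains. Balsells-Rodas et al.\ \cite{omega} identify recurrent switching systems under invertible mixing, using analytic Gaussian transitions, sticky switching and separation conditions. Hulsman et al.\ \cite{hulsman} treat Markov switching with exponential-family noise and instantaneous effects. These results allow overlapping domains, whereas ours allow nonparametric mechanisms and non-Markov switching. Neither setting contains the other.

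\subsection{Mixtures of Product Distributions}
Allman et al.\ \cite{amr} show that $2\lceil\log_2U\rceil+1$ binary variables identify a generic mixture. Separable mixtures are not generic, and our bounds hold for every model in the class. In the worst case, Theorem 2 of \cite{lp} implies uniqueness when any two components differ in $2U-1$ coordinates. Tahmasebi et al.\ \cite{tahmasebi} give non-identifiable mixtures in which $2U-2$ coordinates distinguish all components. The same threshold holds for grouped samples \cite{vs}. Our interpolation example in Appendix~\ref{ap:soft} is a relative of those moment-matching constructions.

\subsection{Partitions into Boxes}
Alon et al.\ \cite{abhk} introduced random odd subsets to prove that a partition of an $n$-dimensional box into sub-boxes that are proper in every coordinate has at least $2^n$ parts. Lemma~\ref{lem:parity} admits exceptional parts, which is what produces the term $U+2d-2$. Uniqueness of box partitions, without densities, has been studied in connection with Keller's conjecture \cite{kis}.

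\section{Limitations}
The results concern exact population distributions and give no finite-sample rates. The thresholds are worst-case: our examples are specially structured, with smooth densities that vanish on the walls between cells, and narrower model classes may need less variability. The bound in Theorem~\ref{thm:soft} presupposes correct latent coordinates, which we have established only for hard gating. Theorem~\ref{thm:law} determines the order of its threshold but not the constant, and it imposes variability on the fit as well as on the truth.

\end{document}
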